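# Gaussian Process Certificate Controllers Are Self-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian process (GP) certificate controller applies the cheapest input that it can certify. It never explores, so one expects it to stay suboptimal when it is retrained on its own data. We prove the opposite for Matérn priors with generic hyperparameters. Almost surely, the inputs converge in time average to those of the oracle that knows the dynamics, and the drift and input gains are identified wherever the constraint is active. The certificate inequality holds at every sample with high probability. The model is nonparametric, and the reason for learning is that the plant is rougher than any direction the posterior has failed to learn. This yields a Kalman rank condition for exploration-free learning by any smooth greedy rule. Finally, $O(\log^3t)$ random features suffice at run time, whereas a fixed random feature prior can lock the controller into a wrong input forever.

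## 1 Introduction

*Control Certificate Functions* (CCFs) reduce safety or stability to an affine inequality on the input [2, 24]. For unknown dynamics, GP regression turns this inequality into a second-order cone constraint [10, 11]. Kazemian and Dean [16] accelerate the resulting controller with random features (RF), and leave open how its closed loop compares with that of the full GP; see also [17]. A more basic question comes first. These controllers are retrained on the data that they generate, and they are judged against an oracle that knows the dynamics. Do they converge to it? In the language of [4], are they *self-tuning*?

Earlier work suggests that they are not. Certainty-equivalent control can settle on a wrong model that its own data confirm [7, 19, 8], and caution can switch learning off [3]. Safe bandit algorithms therefore add optimism or forced exploration [1]. Online GP certificate controllers collect extra data to retain feasibility [12, 9], without a guarantee of optimality. Cautious GP control has been observed to learn in simulation [20]. Greedy rules provably succeed for linear models with diverse contexts [6]. However, for finite classes they succeed only if no wrong model is self-confirming, and they fail on almost all discretized Lipschitz contextual bandits [22].

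We prove that the GP controller is self-tuning, although its model class contains self-confirming wrong models (Theorem 1). To our knowledge, this is the first such result for an unknown nonparametric drift and input gain without exploration. It follows from a general constraint on what a rough GP can leave unlearned (Theorem 2). We then compare the RF and GP closed loops. The proofs use the martingale view of least squares [18], the fact that GP samples lie outside their reproducing kernel Hilbert space (RKHS) [14], and quadratic variations [15]. The new step is to apply quadratic variation to the plant and to its reflection through the limiting posterior mean.

## 2 Background and Problem Setting

We consider $\dot x=f(x)+g(x)u$, with $x$ in a compact set $\mathcal X\subset\mathbb R^d$ and $u\in\mathbb R^m$. We write $y=(1,u)$, with coordinates indexed by $0,\dots,m$. "Smooth" means $C^\infty$, and "a.e." and "null" refer to Lebesgue measure unless another measure is named.

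### 2.1 Control Certificate Functions

For a CCF $C$ with comparison function $\alpha$, the certificate inequality $\dot C(x,u)+\alpha(C(x))\le0$ has the form
$$\theta(x)\cdot y=a(x)+b(x)\cdot u\le0,\qquad\theta=(a,b).\tag{1}$$
Given a smooth reference input $r(x)$, the oracle is
$$u^*(x)=\arg\min_u\|u-r(x)\|^2\quad\text{s.t.}\quad\theta(x)\cdot y\le0.\tag{CCF-QP}$$
The min-norm controller has $r=0$, and a safety filter takes $r$ to be a performance controller. We are also given a bounded measurable backup law $u^{\rm s}$. Our guarantees hold on the event that it works:
$$\mathcal B=\Big\{\sup_{x\in\mathcal X}\theta(x)\cdot(1,u^{\rm s}(x))<0\Big\}.$$
On $\mathcal B$, the oracle is well defined and continuous whenever $\theta$ is continuous.

### 2.2 Data-driven Controller with Gaussian Process Regression

Let $\theta=\theta^{\rm nom}+\Theta^\top w$. Here $\theta^{\rm nom}$ and $w$ are known and smooth, $w(x)\in\mathbb R^q$ is a unit vector on $\mathcal X$, and $\Theta(x)\in\mathbb R^{q\times(m+1)}$ is unknown. At time $t$ we observe
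$$z_t=\Theta(x_t)y_t+\epsilon_t,\qquad\epsilon_t\sim\mathcal N(0,\lambda I),\quad\lambda>0.$$
The choice $q=1$, $w=1$ learns $\dot C$ directly, as in [16]. The choice $q=d$, $w=\nabla C/\|\nabla C\|$ learns the residual of $[f\ \ g]$, with (1) divided by $\|\nabla C\|$.

**Assumption 1 (Prior).** *The entries $\Theta_{ij}$ are independent centered GPs with kernels $k_j$, so each row has the affine dot product kernel of [10]. Each $k_j$ is a Matérn kernel with smoothness $\nu>d/2$, variance $A_j\ge0$ and lengthscale $\ell_j$, plus an optional smooth stationary kernel. Also $A_0>0$.*

For example, an RBF kernel plus an arbitrarily small Matérn term is allowed. The roughness of channel $j$ is measured by $\Lambda_j=A_j\ell_j^{-2\nu}$, the microergodic parameter of [25]. We set $\Lambda=\mathrm{diag}(\Lambda_0,\dots,\Lambda_m)$ and $\kappa=d/(2\nu+d)$.

**Assumption 2 (Data).** *The states lie in $\mathcal X$, and the inputs are uniformly bounded.*

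*(a) Given the earlier data, $(x_t,u_t)$ is independent of $\Theta$. The noise $\epsilon_t$ is independent of $\Theta$, $(x_t,u_t)$ and the earlier data.*

*(b) Given $x_1,\dots,x_{t-1}$, the state $x_t$ has a density bounded by a constant $L_0$.*

We count any independent randomization by the controller as data. Independent states with a bounded density satisfy Assumption 2. So does the closed loop $x_{t+1}=x_t+\Delta\,(f(x_t)+g(x_t)u_t+\epsilon_t)$ with $q=d$ and finite-difference labels, restarted from a bounded density whenever it leaves $\mathcal X$. We assume neither mixing nor coverage of $\mathcal X$.

Given the first $t-1$ samples, $\theta(x)$ is Gaussian with mean $\hat\theta_t(x)$ and covariance $S_t(x)$. The controller uses a model $(\bar\theta_t,\bar S_t)$, which for the exact GP is $(\hat\theta_t,S_t)$. It solves
$$\min_u\|u-r(x_t)\|^2\quad\text{s.t.}\quad G_t(u):=\bar\theta_t(x_t)\cdot y+\beta_t\sqrt{y^\top\bar S_t(x_t)y}\le0.\tag{CCF-SOCP}$$
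It applies the solution, unless the program is infeasible or the solution costs more than $u^{\rm s}(x_t)$. In those cases it applies the backup. The first $n_0\ge0$ samples may be collected by any other bounded law.

### 2.3 Random Features Approximation

Random Fourier features [21] replace a stationary kernel by a kernel of rank $D$ built from sampled sinusoids. To cover approximation and episodic retraining together, we let the model be computed from the samples before a deterministic time $\tau=\tau(t)\in[t-L,t]$, for a fixed $L\ge0$. We require that on $\mathcal X$,
$$\|\bar\theta_t-\hat\theta_\tau\|\le\varepsilon_t,\qquad S_\tau+\varepsilon_t^2I\preceq\bar S_t\preceq S_\tau+3\varepsilon_t^2I.\tag{2}$$
The exact online GP is the case $L=0$, $\varepsilon_t=0$. The sequences $\beta_t,\varepsilon_t\ge0$ are deterministic.

## 3 Results on Closed-Loop GP Control

The posterior converges to a limit $(\hat\theta_\infty,S_\infty)$ (Lemma 1), and we write $\hat\theta_\infty=(\hat a,\hat b)$. All proofs are in the appendix.

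### 3.1 Self-Tuning

Let $\mathcal G$ be the event that $\{x\in\mathcal X:r_j(x)=\hat b_j(x)=0\}$ is null for every $j$. **If each component of $r$ is nonzero a.e., then $\mathcal G$ always holds.**

**Theorem 1.** *Suppose that Assumptions 1 and 2 and condition (2) hold, and that $\Lambda_1,\dots,\Lambda_m$ are positive and distinct. Let $\beta_t^2=O(t^\kappa)$ and $(1+\beta_t)\varepsilon_t\to0$. Then, almost surely on $\mathcal B\cap\mathcal G$, the backup is used with limiting frequency zero, and*
$$\frac1T\sum_{t\le T}\|u_t-u^*(x_t)\|^2\to0,\tag{3}$$
$$\frac1T\sum_{t\le T}\|u^*(x_t)-r(x_t)\|\,\|\hat\theta_t(x_t)-\theta(x_t)\|\to0.\tag{4}$$
*If also $\beta_t^2\ge2qL+3+3\log(2t^2/\delta)$, then the probability that $\mathcal B$ holds and some $(x_t,u_t)$ with $t>n_0$ violates (1) is at most $\delta$.*

Thus one controller is both safe and asymptotically optimal. By (4), it also separates the drift from all $m$ gains wherever the constraint is active, although its inputs approach a static feedback law. Convergence holds for certainty equivalence ($\beta_t=0$) as well.

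For the min-norm controller, the only possible failure is that some estimated gain vanishes on a set of positive volume. If all nominal gains exceed $c>0$ in absolute value on $\mathcal X$, this has probability at most $\mathbb E\sup_{\mathcal X}\|\theta-\theta^{\rm nom}\|^2/c^2$, by the inequalities of Jensen and Markov. Any constant $r$ with nonzero entries removes this failure, and it moves the oracle by at most $\|r\|$.

Neither $\mathcal G$ nor distinctness can be dropped. Take the exact GP with $n_0=0$. If $r_j$, $u_j^{\rm s}$ and the nominal gain $j$ vanish, then every program is symmetric under $u_j\mapsto-u_j$, so channel $j$ is never used. If two channels share their kernel, reference, backup and nominal gain, then they receive equal inputs forever. In both cases the oracle breaks the symmetry at almost every state where the constraint is active.

### 3.2 What a Greedy Rule Can Leave Unlearned

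Theorem 1 does not come from identifiability of the model class. Take $m=2$, $q=1$ and $r=0$, and let $b^\flat(x)$ be the projection of $b(x)$ onto a slightly rotated direction. Since $b\cdot b^\flat=\|b^\flat\|^2$, the plants $(a,b)$ and $(a,b^\flat)$ produce the same labels under the min-norm law of the latter. That law is suboptimal, and the wrong model is as regular as the true one.

The next result explains why the posterior mean does not settle on such a model. Call $N(x)=\operatorname{range}S_\infty(x)$ the *unlearned subspace*. Let $Y(x,\vartheta)\in\mathbb R^{m+1}$ be the regressor, up to scale, that a greedy rule would choose at $x$ under the estimate $\vartheta$.

**Theorem 2.** *Suppose that Assumptions 1 and 2(a) hold, with any uniformly bounded inputs. Let $Y$ be smooth on an open set, and evaluate $Y$ and $J=\partial Y/\partial\vartheta$ at $(x,\hat\theta_\infty(x))$. Almost surely, for a.e. $x\in\mathcal X$ at which $Y$ is defined and $S_\infty(x)Y=0$,*
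$$\Lambda J^\top N(x)\subseteq N(x).$$
*In particular, $S_\infty(x)=0$ at a.e. such $x$ that satisfies the Kalman condition*
$$\operatorname{rank}\,[\,Y\ \ J\Lambda Y\ \cdots\ (J\Lambda)^mY\,]=m+1.$$

The hypothesis $S_\infty(x)Y=0$ says only that the rule has learned the effect of its own action. The conclusion is that it has learned the effect of every action.

For instance, consider pricing with demand $a(x)+b(x)u$, where the greedy price is the estimate of $-a/(2b)$, clipped to an interval. Without covariates, greedy pricing suffers from incomplete learning [13]. Here $Y=(2\hat b,-\hat a)$, and the Kalman determinant is $-4\Lambda_0\hat b^2-2\Lambda_1\hat a^2$. By Lemma 1 and Theorem 2, both $a$ and $b$ are learned at a.e. accumulation point of the covariates at which the limiting price is interior.

### 3.3 Random Features in Closed Loop

Random features preserve self-tuning when they approximate the *posterior*.

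**Corollary 1.** *In Theorem 1, let $\beta_t^2=O(\log t)$. The model can be chosen so that all conclusions hold, and every entry of $\bar S_t$ and of the learned residual is a constant plus $O(\log^3t)$ randomly sampled sinusoids. The implied constant is almost surely finite.*

This speeds up the feedback loop but not training, because the frequencies are sampled using the exact posterior. Replacing the *prior* by a fixed RF kernel can change the outcome, even when that kernel is correct.

**Proposition 1.** *Let $m=2$, $q=\lambda=1$ and $r=0$, and let the states be i.i.d. uniform on $[0,1]^d$. Let*
$$\theta(x)\cdot y=1+\xi(x)-u_1-\gamma u_2,$$
*where $\xi\sim\mathrm{GP}(0,k_0)$ and $\gamma\sim\mathcal N(1,\varsigma^2)$ are independent, $\varsigma>0$, and both $\mathbb E\|\xi\|_\infty^2$ and $\varsigma^2$ are at most $1/160$. Run (CCF-SOCP) with the exact online posterior, $n_0=0$, $\beta_t=B\log(t+1)$ and $u^{\rm s}=(U,0)$.*

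*(a) If $k_0$ is a Matérn kernel with $\nu>d/2$, then for all $B\ge0$ and $U\ge2$, (3) holds with probability at least $0.95$.*

*(b) If $k_0$ is a positive multiple of an RF kernel with $D$ features, then there is $B_0=O(\sqrt D/\varsigma^2)$ with the following property. For all $B\ge B_0$ and all sufficiently large $U$, with probability at least $0.9$, we have $\|u_t-u^*(x_t)\|\ge0.1$ for every $t$.*

The difference lies in the residual variance, which RF models were observed to underestimate in [16]. It is at least of order $t^{\kappa-1}$ for the Matérn kernel, and $O(1/t)$ for a fixed basis. The larger variance rounds off the tip of the cone constraint, which lets the input move.

Our results are Bayesian: they hold for almost every plant drawn from the prior, with known hyperparameters. They give no convergence rate. They do not cover a pure RBF kernel, or the frequentist multiplier of [23, Theorem 6], which is slightly larger than we allow. Safety means that (1) holds at the sampled states.

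## A Proofs

We use the following standard facts. The Matérn part of $k_j$ has spectral density $c\Lambda_j(2\nu\ell_j^{-2}+\|\omega\|^2)^{-\nu-d/2}$, where $c$ depends only on $\nu$ and $d$. It is smooth away from the origin, and when $A_j>0$ its RKHS is the Sobolev space $H^{\nu+d/2}$. For every $s<\nu$, its samples are locally in $C^s$, and locally in $H^s$ with a finite second moment. The smooth part of $k_j$ has smooth samples and smooth RKHS elements.

Let $\mathcal H$ be the RKHS of one row of $\Theta$. Fix $s\in(d/2,\nu)$, an open cube $O\supset\mathcal X$, and a smooth compactly supported $\chi$ equal to $1$ near $\bar O$. Sup norms are over $\bar O$, and $\lesssim$ hides constants independent of $t$ and $h$.

### A.1 The Limiting Posterior

Let $\mathcal F_t$ be generated by the earlier data and $(x_t,u_t)$. By Assumption 2(a), given $\mathcal F_t$ the rows of $\Theta$ are independent GPs, with mean $\hat\Theta_t$ and a common matrix-valued kernel $K_t$. We have $S_t(x)=K_t(x,x)$. Put $c_t(x)=K_t(x,x_t)y_t$ and $\sigma_t^2=y_t\cdot c_t(x_t)$. Then
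$$K_{t+1}(x,x')=K_t(x,x')-\frac{c_t(x)c_t(x')^\top}{\lambda+\sigma_t^2},\qquad\hat\Theta_{t+1}=\hat\Theta_t+\frac{\zeta_tc_t^\top}{\sqrt{\lambda+\sigma_t^2}},\tag{5}$$
where the innovation $\zeta_t$ is $\mathcal N(0,I_q)$ given $\mathcal F_t$.

**Lemma 1.** *The following hold almost surely.*

1. *$\sum_t\|\chi c_t\|_{H^s}^2$ is bounded by a deterministic constant. Hence $\sum_t\|c_t\|_\infty^2<\infty$ and $\sigma_t\to0$.*
2. *$\chi\hat\Theta_t$ converges in $H^s$, and $K_t$ converges uniformly.*
3. *There is a countable family in $\mathcal H$ whose values at $x$ span $N(x)$, for every $x\in\mathcal X$.*
4. *The error $e=\theta-\hat\theta_\infty$ satisfies $e(x)\in N(x)$ for every $x\in\mathcal X$.*

*Moreover, the reflection $\Theta'=2\hat\Theta_\infty-\Theta$ has the same law as $\Theta$.*

*Proof.* The functions $c_t$ depend only on the design. Freeze a design, and let $\xi$ be one row drawn from the prior. By (5), its posterior mean has orthogonal increments. Jensen's inequality therefore gives
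$$\sum_t\frac{\|\chi c_t\|_{H^s}^2}{\lambda+\sigma_t^2}\le\mathbb E\|\chi\xi\|_{H^s}^2<\infty.$$
The $\sigma_t$ are uniformly bounded and $H^s$ embeds in $C^0$, so part 1 follows. Part 2 follows from (5) and martingale convergence in $H^s$.

Passing to the limit in conditional characteristic functions shows that, given $\mathcal F_\infty$, the rows of $\Theta-\hat\Theta_\infty$ are independent centered GPs with kernel $K_\infty$. This law is symmetric, which proves the claim about $\Theta'$.

Since $K_\infty\preceq K_1$, the columns of $K_\infty(\cdot,x')$ belong to $\mathcal H$. Their values at $x$ lie in $N(x)$ by positive semidefiniteness. As $x'$ ranges over a countable dense subset of $O$, these values span $N(x)$, by continuity as $x'\to x$. This is part 3.

The closed set $\{(x,y):x\in\mathcal X,\ S_\infty(x)y=0\}$ is determined by $\mathcal F_\infty$. Conditionally on $\mathcal F_\infty$, we have $e(x)\cdot y=0$ almost surely on a countable dense subset of it. Continuity gives part 4. ∎

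**Lemma 2.** *Almost surely, $\sigma_t^2\gtrsim t^{\kappa-1}$ for large $t$, and every weak limit of the empirical measures of $(x_t)$ is absolutely continuous.*

*Proof.* Let $\ell=t^{-1/(2\nu+d)}$, so that $t\ell^d=\ell^{-2\nu}=t^{1-\kappa}$. Let $n_Q$ count the visits up to time $t$ to a grid cube $Q$ of side $\ell$. Assumption 2(b) gives $\mathbb E\exp(n_Q)\le\exp(2L_0t\ell^d)$. There are $O(t)$ cubes. By Borel–Cantelli, for large $t$ they all satisfy $n_Q\le(2L_0+1)t^{1-\kappa}$.

The posterior variance has the variational form
$$\sigma_t^2=\sup_{0\ne\phi\in\mathcal H}\frac{(\phi(x_t)\cdot y_t)^2}{\|\phi\|_{\mathcal H}^2+\lambda^{-1}\sum_{i<t}(\phi(x_i)\cdot y_i)^2}.$$
Take $\phi=(\psi((\cdot-x_t)/\ell),0,\dots,0)$, where $\psi$ is a fixed smooth bump with $\psi(0)=1$. The numerator is $1$. Scaling gives $\|\phi\|_{\mathcal H}^2\lesssim\ell^{-2\nu}$, and the sum is $\lesssim t^{1-\kappa}$. This proves the first claim. The same test function shows that $y^\top S_t(x)y>0$ for all $t$, $x$ and $u$.

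By the martingale strong law, every rational open cube $Q$ has upper visit frequency at most $L_0|Q|$. This proves the second claim. ∎

### A.2 Differentiating Identities Between Rough Functions

Write $\hat\theta=\hat\theta_\infty$. In the next lemma, $F$ and $G$ are smooth scalar functions on open sets containing their arguments. Their gradients in the second argument, evaluated along the stated identities, are denoted $\nabla F$ and $\nabla G$.

**Lemma 3.** *Almost surely, the following hold simultaneously for all such $F$ and $G$, all finite lists $\phi$ of elements of $\mathcal H$, and all measurable $E\subseteq\mathcal X$.*

*(a) If $F(x,\theta(x),\phi(x))=0$ on $E$, then $\nabla F^\top\Lambda\nabla F=0$ a.e. on $E$.*

*(b) If $F(x,\hat\theta(x),\phi(x))=0$ and $G(x,e(x),\phi(x))=0$ on $E$, then $\nabla F^\top\Lambda\nabla G=0$ a.e. on $E$.*

*Proof.* Fix an integer $n>\nu+1$. Let $\Delta_h$ be the forward difference with step $h$ in the first coordinate of $x$, and let $\mathsf D_h=h^{-\nu}\Delta_h^n$. We proceed in five steps.

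**1. Chain rule.** Choose a non-integer $\nu'$ with $\max(\nu-1,\nu/2)<\nu'<\nu$. Let $\varphi\in C^{\nu'}$ be vector valued, and let $\Psi$ be smooth. Along the first coordinate, expand $\varphi$ about $x$ as $P(\tau)+R(\tau)$, where $P$ is its Taylor polynomial of degree $\lfloor\nu'\rfloor$ and $\|R(\tau)\|\lesssim|\tau|^{\nu'}$. Then
$$\Psi(P+R)=\Psi(P)+\nabla\Psi(\varphi(x))\cdot R+O\big(|\tau|^{1+\nu'}+|\tau|^{2\nu'}\big).$$
Now $\Delta_h^n\Psi(P)=O(h^n)$ and $\Delta_h^nR=\Delta_h^n\varphi$. Hence, uniformly on $O$,
$$\mathsf D_h\Psi(\varphi)=\nabla\Psi(\varphi)\cdot\mathsf D_h\varphi+o(1).\tag{6}$$

**2. Quadratic variation of the plant.** Each $\mathsf D_h\Theta_{ij}$ is a centered stationary Gaussian field. Rescaling the spectral integral by $h$ shows that its variance tends to
$$c\Lambda_j\int\big(2\sin(\omega_1/2)\big)^{2n}\|\omega\|^{-2\nu-d}\,d\omega=:c_*\Lambda_j,\qquad0<c_*<\infty.$$
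Its covariance at any fixed nonzero lag is $O(h^{2n-2\nu})$, since $k_j$ is smooth there.

Take a monomial of degree two or four in these fields, and integrate it over a cube. By Isserlis' formula and dominated convergence, the variance of this integral tends to zero. Choose a deterministic sequence $h\to0$ along which these integrals converge almost surely, for $O$ and for all rational cubes in it. All limits below are taken along this sequence.

Almost surely, then, $\mathsf D_h\Theta$ is bounded in $L^4(O)$, and products of two of its entries converge weakly in $L^2(O)$ to their limiting means. By (6), $\mathsf D_h\theta=(\mathsf D_h\Theta)^\top w+o(1)$. Since $\|w\|=1$, for all measurable $E\subseteq\mathcal X$ and all bounded measurable $p,p'$,
$$\int_E(p\cdot\mathsf D_h\theta)(p'\cdot\mathsf D_h\theta)\to c_*\int_Ep^\top\Lambda p'.\tag{7}$$
Because $\Theta'$ has the same law as $\Theta$, all of this also holds for $\theta'=\hat\theta-e$. In particular, $\hat\theta$ and $e$ lie in $C^{\nu'}$, and $\mathsf D_h\hat\theta$ and $\mathsf D_he$ are bounded in $L^4(O)$.

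**3. RKHS elements have no quadratic variation.** An element $\phi\in\mathcal H$ is the sum of an $H^{\nu+d/2}$ function and a smooth function. Thus $\phi\in C^{\nu'}$ and $\|\Delta_h^n\phi\|_{L^2(O)}\lesssim h^{\min(n,\nu+d/2)}$, so $\mathsf D_h\phi\to0$ in $L^2(O)$. Also, $\mathsf D_h\phi$ is uniformly bounded, by the reproducing property and the variance computed in Step 2.

**4. Locality.** Exhaust $E$ by subsets on which the arguments of $F$ and $G$ stay in compact parts of their domains, and apply cutoffs. We may then assume that $F$ and $G$ are globally smooth.

Suppose that a function $\Xi$ vanishes on $E$, and that $\mathsf D_h\Xi$ is bounded in $L^4$. Then $\mathsf D_h\Xi(x)=0$ whenever $x$ and its $n$ translates all lie in $E$. The remaining points of $E$ have measure tending to zero, by continuity of translation in $L^1$. Hölder's inequality gives $\mathsf D_h\Xi\to0$ in $L^2(E)$.

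**5. Reflection.** In case (a), equation (6) and Steps 3 and 4 give $\nabla F\cdot\mathsf D_h\theta\to0$ in $L^2(E)$. The claim follows from (7).

In case (b), put $p=\nabla F$ and $p'=\nabla G$. The same reasoning gives $p\cdot\mathsf D_h\hat\theta\to0$ and $p'\cdot\mathsf D_he\to0$ in $L^2(E)$. Since $\theta=\hat\theta+e$ and $\theta'=\hat\theta-e$,
$$(p\cdot\mathsf D_h\theta)(p'\cdot\mathsf D_h\theta)+(p\cdot\mathsf D_h\theta')(p'\cdot\mathsf D_h\theta')=2(p\cdot\mathsf D_h\hat\theta)(p'\cdot\mathsf D_h\hat\theta)+2(p\cdot\mathsf D_he)(p'\cdot\mathsf D_he).$$
The right side tends to zero in $L^1(E)$. By (7), the integral of the left side over any measurable $E'\subseteq E$ tends to $2c_*\int_{E'}p^\top\Lambda p'$. Hence $p^\top\Lambda p'=0$ a.e. on $E$. ∎

### A.3 Proof of Theorem 2

By Lemma 1, $\mathcal X$ splits into countably many Borel pieces, on each of which the values of a fixed list $\phi^1,\dots,\phi^k\in\mathcal H$ form a basis of $N(x)$. On such a piece, the orthogonal projector $\Pi$ onto $N(x)^\perp$ is a smooth function of these values.

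Wherever $S_\infty(x)Y=0$, we have the identities
$$\phi^i(x)\cdot Y(x,\hat\theta(x))=0,\qquad\Pi\,e(x)=0.$$
Lemma 3(b) gives $\Pi\Lambda J^\top\phi^i=0$ a.e., which is the stated invariance. It follows that $N(x)^\perp$ is invariant under $J\Lambda$. This subspace contains $Y$, so under the rank condition it is all of $\mathbb R^{m+1}$. ∎

### A.4 Proof of Theorem 1

Call $u$ *stationary* for a vector $\vartheta=(\vartheta_0,\vartheta_b)$ at $x$ if one of the following holds:

- $u=r(x)$ and $\vartheta\cdot y\le0$;
- $u\ne r(x)$, $\vartheta\cdot y=0$, and $\vartheta_b=-\eta\,(u-r(x))$ for some $\eta\ge0$.

This is a closed condition on $(x,\vartheta,u)$. On $\mathcal B$, the only stationary input for $\theta(x)$ is $u^*(x)$. In Steps 1–4 we work on $\mathcal B$.

**1. Caution vanishes on average.** Put $\bar\sigma_t^2=y_t^\top\bar S_t(x_t)y_t>0$, and define
$$g_t=\beta_t\bar S_t(x_t)y_t/\bar\sigma_t,\qquad\tilde\theta_t=\bar\theta_t(x_t)+g_t.$$
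Then $G_t(u_t)=\tilde\theta_t\cdot y_t$, and $\nabla G_t(u_t)$ is the gain part of $\tilde\theta_t$. By the Fritz John conditions, whenever $u_t$ solves (CCF-SOCP) it is stationary for $\tilde\theta_t$.

Write $\bar S_t(x_t)=S_t(x_t)+Q_t$. By (2) and (5),
$$Q_t\succeq0,\qquad\|Q_t\|\le3\varepsilon_t^2+\lambda^{-1}\sum_{t-L\le i<t}\|c_i\|_\infty^2.$$
Now $S_t(x_t)y_t=c_t(x_t)$, $\bar\sigma_t\ge\sigma_t$ and $\|Q_ty_t\|^2\le\|Q_t\|\bar\sigma_t^2$. Lemma 2 and $\beta_t^2\lesssim t^\kappa$ therefore give, for large $t$,
$$\|g_t\|^2\le2\beta_t^2\Big(\frac{\|c_t\|_\infty^2}{\sigma_t^2}+\|Q_t\|\Big)\lesssim t\sum_{t-L\le i\le t}\|c_i\|_\infty^2+\beta_t^2\varepsilon_t^2.$$
By Lemma 1 and Kronecker's lemma, $T^{-1}\sum_{t\le T}\|g_t\|^2\to0$. Hence there is a set $\mathcal T$ of times, of density one, along which $\tilde\theta_t-\hat\theta(x_t)\to0$.

**2. Limit points are self-confirming.** Since $S_\infty\preceq S_t$ and $\sigma_t\to0$, every accumulation point of $(x_t,u_t)$ satisfies $S_\infty(x)y=0$. By Lemma 1, $e(x_t)\cdot y_t\to0$. So $G_t(u_t)-\theta(x_t)\cdot y_t\to0$ along $\mathcal T$.

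At a backup step we have $G_t(u_t)>0$, since otherwise the program would have a solution costing no more than the backup. At such a step, $\theta(x_t)\cdot y_t$ is negative and bounded away from zero. Thus $\mathcal T$ contains only finitely many backup steps.

Consequently, every weak limit $\pi$ of the empirical measures of $(x_t,u_t)$ is carried by
$$\Gamma=\{(x,u):u\text{ is stationary for }\hat\theta(x)\text{ at }x,\ \ S_\infty(x)y=0\}.$$
By Lemma 2, the $x$-marginal of $\pi$ is absolutely continuous. On $\Gamma$, we also have $\theta(x)\cdot y=\hat\theta(x)\cdot y$.

**3. Self-confirming points are identified.** We claim that on $\mathcal G$, for a.e. $x$,
$$(x,u)\in\Gamma\text{ and }u\ne r(x)\quad\Longrightarrow\quad N(x)=\{0\}.\tag{8}$$
We work on one piece from Section A.3. The lists and projectors there are fixed, and $\Lambda\succ0$.

*The case $\eta=0$.* Here $\hat\theta(x)=0$, so $\Pi\theta=\Pi e=0$. Also $\Pi\ne0$, because $y\perp N(x)$. By Lemma 3(a), such $x$ form a null set.

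*The case $\eta>0$.* Put $v=u-r(x)$ and change coordinates by
$$R=\begin{bmatrix}1&r(x)^\top\\0&I\end{bmatrix},\qquad\tilde N=RN(x),\qquad\tilde\Lambda=R\Lambda R^\top.$$
Then $\vartheta\cdot y=(R\vartheta)\cdot(1,v)$, so $(1,v)\perp\tilde N$. Stationarity says that $R\hat\theta=\eta(\|v\|^2,-v)$.

Writing $R\vartheta=(\tilde a,\tilde b)$, the greedy rule is $v=-\tilde a\tilde b/\|\tilde b\|^2$. It is smooth on $\{\tilde b\ne0\}$. For $\phi=(\phi_0,\phi_b)\in\tilde N$, differentiate $\phi\cdot(1,v)$ in $(\tilde a,\tilde b)$ with $\phi$ fixed, and use $\phi_b\cdot v=-\phi_0$. The gradient at $R\hat\theta$ is $-M\phi/(\eta\|v\|^2)$, where
$$M\phi=\big(\phi_0,\ 2\phi_0v+\|v\|^2\phi_b\big).$$
The invariance in Theorem 2 is preserved by the change of coordinates. Hence $\tilde\Lambda M\tilde N\subseteq\tilde N$ for a.e. such $x$. Since $M$ and $\tilde\Lambda$ are invertible,
$$M\tilde N=\tilde\Lambda^{-1}\tilde N.\tag{9}$$

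Let $V=R[\phi^1\cdots\phi^k]$ be the basis of $\tilde N$, with first row $V_0$ and remaining rows $V_b$. The relation $V_b^\top v=-V_0^\top$ shows that $V_b$ has full column rank.

Suppose that $V_0\ne0$. Since $M$ preserves the first coordinate, (9) shows that some column $\psi$ of $\tilde\Lambda^{-1}V$ has $\psi_0\ne0$. It also shows that $\psi_b-2\psi_0v\in\operatorname{range}V_b$. Let $\Pi_b$ be the orthogonal projector onto $(\operatorname{range}V_b)^\perp$. Then
$$v=-V_b(V_b^\top V_b)^{-1}V_0^\top+\frac{\Pi_b\psi_b}{2\psi_0}.$$
For each of the finitely many choices of column, this is a smooth function of $x$ and $\phi^1(x),\dots,\phi^k(x)$. But $(R\theta)\cdot(1,v)=0$, and the gradient of this expression in $\theta$ is $y\ne0$. By Lemma 3(a), such $x$ form a null set.

So $V_0=0$ for a.e. remaining $x$. Then $M$ acts on $\tilde N$ as a scalar, and (9) gives $\tilde\Lambda\tilde N=\tilde N$. If $\tilde N\ne\{0\}$, it contains an eigenvector $(0,\zeta)$ of the symmetric matrix $\tilde\Lambda$. With $\Lambda_b=\mathrm{diag}(\Lambda_1,\dots,\Lambda_m)$,
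$$\tilde\Lambda(0,\zeta)=\big(r(x)\cdot\Lambda_b\zeta,\ \Lambda_b\zeta\big).$$
The entries of $\Lambda_b$ are positive and distinct. So $\zeta$ is a multiple of the $j$th coordinate vector for some $j$, and $r_j(x)=0$. Orthogonality to $(1,v)$ gives $v_j=0$, and hence $\hat b_j(x)=0$. On $\mathcal G$ such $x$ form a null set. This proves (8).

**4. Convergence.** For $\pi$-a.e. $(x,u)$, there are two possibilities.

- If $u=r(x)$, then $\theta(x)\cdot y=\hat\theta(x)\cdot y\le0$, so $u^*(x)=r(x)=u$.
- If $u\ne r(x)$, then (8) gives $\hat\theta(x)=\theta(x)$, and stationarity gives $u=u^*(x)$.

Thus the continuous functions $\|u-u^*(x)\|^2$ and $\|u^*(x)-r(x)\|\|e(x)\|$ integrate to zero under every weak limit $\pi$. Compactness and the uniform convergence of $\hat\theta_t$ give (3) and (4).

**5. Safety.** Given $\mathcal F_t$, the variable $\zeta=(\theta-\hat\theta_t)(x_t)\cdot y_t/\sigma_t$ is standard normal. So $Z=\zeta^2+\sum_{\tau\le i<t}\|\zeta_i\|^2$ is chi-squared with at most $qL+1$ degrees of freedom. By (5) and Cauchy–Schwarz,
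$$(\theta-\hat\theta_\tau)(x_t)\cdot y_t\le\sqrt Z\,\sqrt{y_t^\top S_\tau(x_t)y_t}.$$
By (2) and Cauchy–Schwarz again, $\theta(x_t)\cdot y_t\le\bar\theta_t(x_t)\cdot y_t+\sqrt{1+Z}\,\bar\sigma_t$.

Since $\mathbb E\exp(Z/3)\le3^{(qL+1)/2}$, Markov's inequality gives $\mathbb P(1+Z>\beta_t^2)\le\delta/(2t^2)$. Off the union of these events, every solution of (CCF-SOCP) that is applied satisfies (1). On $\mathcal B$, so does the backup. ∎

### A.5 Proof of Corollary 1

We use the sampling argument of Maurey and Barron [5]. Let $F\in H^s$ be real, let $M=\|F\|_{H^s}$, and let $\varrho=\min(1,(s-d/2)/2)$. Cauchy–Schwarz gives $\int|\hat F|(1+\|\omega\|^\varrho)\,d\omega\lesssim M$. Sampling $\omega$ in proportion to $|\hat F|$, we can therefore write
$$F(x)=A\,\mathbb E\cos(\omega\cdot x+\arg\hat F(\omega)),\qquad A+A\,\mathbb E\|\omega\|^\varrho\lesssim M.$$

Let $F_D$ be the average of $D$ independent draws. By Markov's inequality, with probability at least $3/4$ the empirical mean of $A\|\omega\|^\varrho$ is $\lesssim M$. In that case both $F$ and $F_D$ are $\varrho$-Hölder with constant $\lesssim M$. By Hoeffding's inequality, with probability at least $3/4$ the error on a grid of mesh $D^{-1/(2\varrho)}$ is $\lesssim M\sqrt{\log D/D}$. Both events can be checked, so we resample until both hold. Then $\|F-F_D\|_\infty\lesssim M\sqrt{\log D/D}$.

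The entries of $\chi\hat\Theta_\tau$ are bounded in $H^s$ uniformly in $\tau$, by Lemma 1. So are those of $\chi^2S_\tau$, by (5), Lemma 1 and the fact that $H^s$ is an algebra.

Take $\varepsilon_t=\log^{-2/3}(\tau(t)+2)$, so that $(1+\beta_t)\varepsilon_t\to0$. Approximate $\hat\Theta_\tau$ to within $\varepsilon_t$ in operator norm. Approximate $S_\tau$ symmetrically to within $\varepsilon_t^2$, and add $2\varepsilon_t^2I$. This gives (2), with $D=O(\varepsilon_t^{-4}\log(2/\varepsilon_t))=O(\log^3t)$. ∎

### A.6 Proof of Proposition 1

Put $a=1+\xi$. By Doob's inequality, with probability at least $0.95$, the quantities $a(x)$, $\gamma$ and all their posterior means $\hat a_t(x)$, $\hat\gamma_t$ lie in $[1/2,3/2]$. We work on this event. There $\mathcal B$ holds, and $u_2^*=a\gamma/(1+\gamma^2)\ge0.2$.

**(a)** Assumption 1 holds with $A_1=A_2=0$, $k_1=0$ and $k_2=\varsigma^2$. Lemmas 1–3 and Steps 1 and 2 of Section A.4 need only $A_0>0$, so they apply. On $\Gamma$, stationarity gives $u_2=\hat\gamma_\infty u_1$, and we also have $a(x)=u_1+\gamma u_2$.

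Suppose that $\mathrm{Var}_\infty(\gamma)>0$. Then $S_\infty(x)y=0$ forces
$$u_2=\phi(x):=\mathrm{Cov}_\infty(a(x),\gamma)/\mathrm{Var}_\infty(\gamma),$$
and $\phi$ is a component of an element of $\mathcal H$. Hence $a=(\hat\gamma_\infty^{-1}+\gamma)\phi$ on a set of positive volume, which contradicts Lemma 3(a). So $\hat\gamma_\infty=\gamma$, and $u=u^*(x)$ on $\Gamma$. This proves (3).

**(b)** Let $\rho_t^2(x)\in(0,1]$ be the posterior variance of $\xi(x)$ when $\gamma$ is known. Define
$$I_t=\min_\phi\Big\{\|\phi\|_{k_0}^2+\sum_{i<t}(u_{i,2}-\phi(x_i))^2\Big\},$$
and let $\phi_t$ be the minimizer. Then $|\phi_t|\le\sqrt{I_t}$. Gaussian conditioning gives $p_t:=\mathrm{Var}_t(\gamma)=(\varsigma^{-2}+I_t)^{-1}$. With $\rho_t$ and $\phi_t$ evaluated at $x_t$, it also gives
$$\sigma_t^2=\rho_t^2+p_t(u_{t,2}-\phi_t)^2,\qquad I_{t+1}-I_t=\frac{(u_{t,2}-\phi_t)^2}{1+\rho_t^2}.$$

The function $\rho_t$ depends only on the states. By the law of large numbers in the finite feature space, $\sup_x\rho_t^2(x)=O(1/t)$ almost surely. So for large $U$, with probability at least $0.95$, we have $2+\beta_t\rho_t\le U$ for all $t$. We assume this as well.

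We show by induction that $I_t\le10^{-4}$. Given this bound at time $t$, the input $(\hat a_t-\hat\gamma_t\phi_t+\beta_t\rho_t,\ \phi_t)$ is feasible and has norm at most $U$. So the backup is not used. The optimality conditions give $u_1>0$ and
$$u_2=u_1(\hat\gamma_t-g),\qquad g=\beta_tp_t(u_2-\phi_t)/\sigma_t.$$
We claim that $|g|\le2$.

- If $|u_2|\le|\phi_t|\le0.01$, then feasibility gives $u_1\ge1/4$, so $|g|\le3/2+0.04$.
- If $|u_2|>|\phi_t|$, then $g$ has the sign of $u_2$, which forces $0<g<\hat\gamma_t\le3/2$.

Since $p_t\ge\varsigma^2/2$, for $B\ge6/\varsigma$ the claim gives $\sigma_t^2\le2\rho_t^2$. Therefore
$$I_{t+1}-I_t\le\frac{32}{\varsigma^4\beta_t^2}\cdot\frac{\rho_t^2}{1+\rho_t^2}.$$
The log-determinant identity gives
$$\sum_{i\le t}\frac{\rho_i^2}{1+\rho_i^2}\le\sum_{i\le t}\log(1+\rho_i^2)\le D\log(1+t).$$
Summation by parts now bounds $I_{t+1}$ by an absolute constant times $D/(\varsigma^4B^2)$. For a suitable $B_0=O(\sqrt D/\varsigma^2)$ and all $B\ge B_0$, this closes the induction.

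Finally, $|u_{t,2}|\le|\phi_t|+\sqrt{2(I_{t+1}-I_t)}\le0.03$ for every $t$, whereas $u_2^*\ge0.2$. ∎
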